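# The Cost of the Constraints along the Solution Path of Linear Constrained Rayleigh Quotient Optimization: Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v_*(t)$ solve
$$\min v^TAv\quad\text{subject to}\quad v^Tv=1,\ \ C^Tv=tb .$$
One run of the Lanczos algorithm of Zhou, Bai and Li serves all admissible $t\ge1$, but each of its steps projects onto the null space of $C^T$. We determine how many products with $C$ and $C^T$ are needed to compute the whole path $v_*(\cdot)$ to accuracy $e^{-\ell}$.

We work in exact arithmetic and unrestricted dimension, with $C$ available only through products. The problems are in the easy case, and the least-norm solution of $C^Tv=b$ has norm at most $1/\sqrt2$. They are normalized so that $\|A\|\le2$, the shifted projected matrix has spectrum in $[1/\kappa,1]$, and $C$ has condition number at most $\chi$.

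For fixed $\kappa,\chi>1$ and $\ell\to\infty$, the optimal worst-case number of pairs of products is
$$(1+o(1))\,\frac{\ell^2}{2\,\ln R_\kappa\,\ln\frac{\chi+1}{\chi-1}},$$
where $R_\kappa$ is the Zolotarev rate, with $\ln R_\kappa\sim\pi^2/\ln(16\kappa)$ for large $\kappa$. Reproducing the Lanczos iterates to the same accuracy costs more, by a factor of order at least $\sqrt\kappa/\ln\kappa$ for large $\kappa$. For $\kappa,\chi\ge4$ and $\ell$ above a constant multiple of $\ln(\kappa\chi)$, the optimal number is $\Theta(\chi\ell(\sqrt\kappa+\ell\ln\kappa))$. The lower bounds hold for adaptive randomized algorithms that know $A$. The matching algorithms are deterministic and use $A$ only through products.

## 1 Introduction

The subject of this paper is the family of problems
$$\text{CRQopt}(t):\qquad \min\ v^TAv\quad\text{s.t.}\quad v^Tv=1,\quad C^Tv=tb,\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is symmetric, $C\in\mathbb R^{n\times m}$ has rank $m$, and $t\ge1$. In constrained clustering, $t$ is the strength of the labels. Increasing $t$ also corresponds to shrinking the radius in a trust-region subproblem.

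Zhou, Bai and Li [18] solve CRQopt(1) by the Lanczos process on $PAP$, where $P$ is the orthogonal projector onto the null space of $C^T$. In the easy case their error bound [18, Theorem 4.2] decays like $\Gamma_\kappa^{-k}$ after $k$ steps, where
$$\Gamma_\kappa=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$$
and $\kappa$ is the condition number of the shifted projected matrix. The Krylov subspace does not depend on $t$, so one run gives the entire solution path.

Each step applies $P$. When $C$ is not factored, this is done by an inner iteration such as LSQR [18, Section 3.2.1]. If $C$ has condition number $\chi$ and the tolerance is $e^{-\ell}$, the standard bounds allot about $\sqrt\kappa\,\ell$ outer steps of about $\chi\ell$ inner steps each. We ask how far this total of $\chi\sqrt\kappa\,\ell^2$ can be reduced.

**Related works.** Gander, Golub and von Matt [8] gave direct methods for CRQopt. Golub, Zhang and Zha [9] studied the inner–outer Lanczos process for $b=0$. Relaxing the inner tolerance as the residual decreases [9, 14] saves a constant factor when convergence is linear, but leaves the order $\ell^2$. The outer iteration has been analyzed closely for the trust-region subproblem. Carmon and Duchi [4] proved upper and lower bounds for it, and Jia and Wang [11] treated the multiplier. No matrix $C$ appears in those results.

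Salim, Condat, Kovalev and Richtárik [12] counted products with the constraint matrix for a single problem whose objective is strongly convex on the whole space. In our notation they obtained $\Theta(\chi\sqrt\kappa\,\ell)$, with the lower bound restricted to linear-span methods. For consensus constraints, Ye, Luo, Zhou and Zhang [16] needed convexity only on the feasible subspace, at the price of a factor that includes $\ln\kappa$. These bounds concern one problem and are linear in $\ell$.

Matrix-vector lower bounds for randomized algorithms are known for one linear system [3, 6]. For several eigenvectors they were proved by Simchowitz, El Alaoui and Recht [13]. We take from this literature the use of a rotation-invariant random matrix, and from [13] the use of a determinant to measure progress. Zolotarev functions are a standard source of shifts for parameter-dependent resolvents [7].

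**Contributions.** Let $N(\kappa,\chi,\epsilon)$ be the least number of inner steps that suffices to compute the path to accuracy $\epsilon=e^{-\ell}$ on the normalized class of Definition 2.1. Put $\omega=(\chi-1)/(\chi+1)$.

1. For fixed $\kappa,\chi>1$, we prove $N\sim\ell^2/(2\ln R_\kappa\ln\frac1\omega)$ as $\epsilon\to0$, with $R_\kappa$ as in (2.4) (Theorem 5.1). So no algorithm avoids the square of the logarithm.
2. In the same limit, any algorithm that reproduces the Lanczos iterates of [18] to accuracy $\epsilon$ needs at least $(1-o(1))\ell^2/(2\ln\Gamma_\kappa\ln\frac1\omega)$ inner steps (Theorem 3.2). In this count, $\Gamma_\kappa$ can therefore be improved to $R_\kappa$ and no further.
3. For $\kappa,\chi\ge4$ and $\ell\ge c_0\ln(\kappa\chi)$, with $c_0$ absolute, we prove $N=\Theta(\chi\ell(\sqrt\kappa+\ell\ln\kappa))$ (Theorem 5.2). The algorithm uses $O(\sqrt\kappa\,\ell)$ products with $A$, as Lanczos does.

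These results concern large $m$, since $m$ products reveal $C$ entirely. They do not improve the image experiments of [18], where $m\le59$.

**Organization.** Section 2 describes the path and the cost model. Section 3 proves the lower bounds. Section 4 develops an iteration that obtains many accurate feasible vectors from coarse projections. Section 5 uses it to show that the lower bounds for the path are sharp, and Section 6 concludes.

**Notation.** Norms are Euclidean or spectral. We write $\mathcal N$ for the null space of $C^T$, $\mathcal R(X)$ for the range of $X$, and $\operatorname{vol}X=\det(X^TX)^{1/2}$. The letter $c$ denotes positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless some parameters have been declared fixed.

## 2 Theory

### 2.1 The solution path

As in [18], let
$$n_0=(C^T)^\dagger b,\qquad b_0=PAn_0,\qquad \gamma=\sqrt{1-\|n_0\|^2},$$
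and let $H$ be the restriction of $PAP$ to $\mathcal N$. Assume $b_0\ne0$. For $\lambda<\lambda_{\min}(H)$ put
$$y(\lambda)=-(H-\lambda I)^{-1}b_0 .$$
By [18, Section 2], CRQopt(1) is in the *easy case* exactly when $\|y(\lambda_*)\|=\gamma$ for some $\lambda_*<\lambda_{\min}(H)$. Its unique minimizer is then $n_0+y(\lambda_*)$.

Since $y'=(H-\lambda I)^{-1}y$, we have
$$\|y'\|\le\frac{\|y\|}{\lambda_{\min}(H)-\lambda},\qquad \frac{d\|y\|}{d\lambda}\ge\frac{\|y\|}{\lambda_{\max}(H)-\lambda}.\tag{2.1}$$
Hence for $1\le t<1/\|n_0\|$ there is a unique $\lambda(t)\le\lambda_*$ with $\|y(\lambda(t))\|^2=t^{-2}-\|n_0\|^2$, and
$$v_*(t)=t\,\big(n_0+y(\lambda(t))\big).$$
We call this function of $t$ the *solution path*.

Let $Q_j$ and $T_j$ be the basis and the tridiagonal matrix produced by $j$ Lanczos steps on $(H,b_0)$. The iterates of [18] for $t=1$ are
$$v^{(j)}=n_0+Q_jx^{(j)},\qquad x^{(j)}=-\|b_0\|(T_j-\mu^{(j)}I)^{-1}e_1,\tag{2.2}$$
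where $\mu^{(j)}<\lambda_{\min}(T_j)$ is determined by $\|x^{(j)}\|=\gamma$. The conjugate gradient iterates for $(H-\lambda_*I)y=-b_0$, started at zero, increase in norm [15]. Their norms are thus at most $\gamma$, which gives $\mu^{(j)}\ge\lambda_*$.

### 2.2 Problem class and cost

**Definition 2.1.** For $\kappa,\chi>1$, the class $\mathcal P(\kappa,\chi)$ consists of all easy-case triples $(A,C,b)$, of any dimensions, such that
$$\|A\|\le2,\qquad \|n_0\|^2\le\tfrac12,\qquad \operatorname{eig}(H-\lambda_*I)\subset[1/\kappa,1],$$
and the singular values of $C$ lie in $[1/\chi,1]$.

After scaling, $\kappa$ is the condition number of [18] whenever $\|A\|\le2\|H-\lambda_*I\|$. On this class, $\lambda_*\in[-3,2]$. Also $\|n_0\|\ge\|b_0\|/2\ge\gamma/(2\kappa)$, so $t\le3\kappa$ along the path.

**Definition 2.2.** An algorithm receives $A,b,\kappa,\chi,\epsilon$ and accesses $C$ only through adaptively chosen products. It may be randomized. It has *cost* $N$ if it always makes at most $N$ products with $C$ and at most $N$ with $C^T$.

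The algorithm *computes the path* if it returns a function $\hat v$, to be evaluated without further access to $C$, such that on each problem in $\mathcal P(\kappa,\chi)$
$$\sup_t\|\hat v(t)-v_*(t)\|\le\epsilon$$
with probability at least $2/3$. The least cost of such an algorithm is $N(\kappa,\chi,\epsilon)$.

One unit of cost is thus one LSQR step. Let $p_d$ be the Chebyshev polynomial of degree $d$ for $[\chi^{-2},1]$, scaled so that $p_d(0)=1$. The matrix $P_d=p_d(CC^T)$ costs $d$ to apply and satisfies
$$P_dP=PP_d=P,\qquad \|P_d\|\le1,\qquad \|P_d-P\|\le2\omega^d.\tag{2.3}$$
Since $CC^Tn_0=Cb$, the vector $\tilde n_0=(I-P_d)n_0$ also costs $d$, and $\|\tilde n_0-n_0\|\le2\omega^d$. We often use $1/\ln\frac1\omega\le\chi/2$.

**Lemma 2.1.** *Let $0<\delta\le1$. Suppose we know $\hat\lambda\in[\lambda_*,\lambda_*+\frac1{2\kappa}]$, a vector $\tilde n_0$ with $\|\tilde n_0-n_0\|\le\delta^2$, and a function $Y$ with $\|Y(\lambda)-y(\lambda)\|\le\delta$ for all $\lambda\le\hat\lambda$. Then the path is available to accuracy $42\kappa^2\delta$ at no further cost.*

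*Proof.* The number $a=\max\{0,t^{-2}-\|\tilde n_0\|^2\}^{1/2}$ is within $2\delta$ of $\|y(\lambda(t))\|$. Choose $\lambda\le\hat\lambda$ with $|\,\|Y(\lambda)\|-a|\le3\delta$. This is possible because $\lambda(t)$ qualifies. Then $\|y(\lambda)\|$ and $\|y(\lambda(t))\|$ differ by at most $6\delta$.

By (2.1), $\|y'\|\le2\kappa\,d\|y\|/d\lambda$ on $(-\infty,\hat\lambda]$, so $\|y(\lambda)-y(\lambda(t))\|\le12\kappa\delta$. Take $\hat v(t)=t(\tilde n_0+Y(\lambda))$ and use $t\le3\kappa$. ∎

### 2.3 The Zolotarev rate

Let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus. For $x>1$ define
$$\ln R_x=\pi\,\frac{\mathbf K(x^{-1/2})}{\mathbf K(\sqrt{1-1/x})}.\tag{2.4}$$
This function is continuous, and $\ln R_x\sim\pi^2/\ln(16x)$ as $x\to\infty$.

Let $\mathcal F=[a_1,a_2]$ and $\mathcal E=[a_3,a_4]$, where $-\infty\le a_1<a_2<a_3<a_4$. Their cross-ratio is
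$$x=\frac{(a_4-a_2)(a_3-a_1)}{(a_3-a_2)(a_4-a_1)}.$$
For $[-\infty,0]$ and $[1/\kappa,1]$ it equals $\kappa$. We use two classical facts, due to Gonchar [10] and to Zolotarev; see [2].

- **(Z1)** Every rational function $\varphi$ of degree at most $j$ satisfies $\max_{\mathcal E}|\varphi|\ge R_x^{-j}\min_{\mathcal F}|\varphi|$.
- **(Z2)** There is a real rational function $\varphi$ of degree $j$, with $j$ simple poles in $(a_1,a_2)$, such that $\max_{\mathcal E}|\varphi|=1$ and $\min_{\mathcal F}|\varphi|\ge R_x^j/4$.

## 3 Lower bounds

We first show that the accuracies of linearly independent feasible vectors must be paid for separately. We then find many such vectors on the solution path.

### 3.1 A volume inequality

Let $U$ be a Haar-distributed orthogonal $p\times p$ matrix, and let $E$ consist of the first $r$ columns of $I_p$. Let $W$ be either $U$ or $(I-EE^T)U$.

**Lemma 3.1.** *Let $N,r\ge1$, $0<\nu\le\frac12$ and $p\ge10^4N^3r^2(N+r)/\nu^2$. Suppose a deterministic adaptive algorithm makes at most $N$ products with $U$ and at most $N$ with $U^T$. Let $\mathcal D$ be the span of the inputs to $U$ and the outputs of $U^T$.*

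*With probability at least $0.9$, the inequality*
$$\prod_{i=1}^r\|(I-\rho W)x_i-E\xi_i\|\ \ge\ \tfrac12(1-\rho)^r\rho^N\,|\det[\xi_1,\dots,\xi_r]|\tag{3.1}$$
*holds simultaneously for all $\rho\in[\nu,1-\nu]$, $x_i\in\mathcal D$ and $\xi_i\in\mathbb R^r$.*

*Proof.* We follow $\mathcal D$ as it grows. The past determines $U$ on $\mathcal D$. By invariance, conditionally on the past, $U$ acts as a uniformly random isometry from $\mathcal D^\perp$ onto $(U\mathcal D)^\perp$.

A product either leaves $\mathcal D$ unchanged or adds a unit vector $q\perp\mathcal D$. In the second case, one of $q$ and $Uq$ is *chosen* and the other is *fresh*:

- In a product with $U$, the past determines $q$, and $Uq$ is uniform on the unit sphere of $(U\mathcal D)^\perp$.
- In a product with $U^T$, the past determines $Uq$, and $q$ is uniform on the unit sphere of $\mathcal D^\perp$.

Let $\mathcal S$ be the span of $\mathcal R(E)$, $\mathcal D$, $U\mathcal D$ and the chosen vector. The projection of the fresh vector onto $\mathcal S$ has expected squared norm at most $(r+4N)/(p-2N)$. Put $\delta=\nu/(8Nr)$. By Markov's inequality and a union bound, with probability at least $0.9$ all these projections have norm at most $\delta$. This event does not involve $\rho$, and we assume it from now on.

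Let $Q$ be the orthogonal projector onto $\mathcal D$, and set
$$G=(I-\rho WQ)^{-1},\qquad \Theta=(I-Q)GE.$$
Then $\|G\|\le1/(1-\rho)\le1/\nu$, and initially $\Theta=E$. From $GE=E+\rho WQGE$ we get $\mathcal R(\Theta)\subset\mathcal S$.

Let primes denote values after $q$ is added. The resolvent identity gives $G'=G+\rho G'Wqq^TG$, and $q^TGE=q^T\Theta$. Therefore
$$\Theta'=(I-qq^T+\rho\,aq^T)\Theta,\qquad a=(I-Q')G'Wq,\qquad\|a\|\le1/\nu.$$

*Product with $U^T$.* Here $|q^Tz|\le\delta\|z\|$ for $z\in\mathcal S$. So $\|\Theta'\xi\|\ge(1-2\delta/\nu)\|\Theta\xi\|$ for all $\xi$, and
$$\operatorname{vol}\Theta'\ge(1-2\delta/\nu)^r\operatorname{vol}\Theta .$$

*Product with $U$.* Let $u$ be the normalized component of $Uq$ orthogonal to $\mathcal S$. Then $\|Wq-u\|\le2\delta$, because $E^Tu=0$. Since $Q'u=0$, we have $(I-Q')G'u=u$, and so $\|a-u\|\le2\delta/\nu$.

Put $\Lambda=I-qq^T+\rho uq^T$. For $z\in\mathcal S$,
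$$\|\Lambda z\|^2=\|z\|^2-(1-\rho^2)(q^Tz)^2\ge\rho^2(q^Tz)^2.$$
The equality and the rank-one determinant formula give $\operatorname{vol}(\Lambda\Theta)\ge\rho\operatorname{vol}\Theta$. The inequality gives $\|\Theta'\xi-\Lambda\Theta\xi\|\le(2\delta/\nu)\|\Lambda\Theta\xi\|$. Hence
$$\operatorname{vol}\Theta'\ge(1-2\delta/\nu)^r\rho\operatorname{vol}\Theta .$$

At the end of the run, then,
$$\operatorname{vol}\Theta\ge(1-2\delta/\nu)^{2Nr}\rho^N\ge\rho^N/2 .$$
For $x\in\mathcal D$ we have $(I-Q)G(I-\rho W)x=(I-Q)x=0$. Therefore
$$\|\Theta\xi_i\|=\big\|(I-Q)G\,[E\xi_i-(I-\rho W)x_i]\big\|\le\frac{\|(I-\rho W)x_i-E\xi_i\|}{1-\rho}.$$
Hadamard's inequality, applied to $\Theta[\xi_1,\dots,\xi_r]$, gives (3.1). ∎

### 3.2 Construction of difficult problems

**Parameters.** Take an integer $r\ge\max\{10,5/(\kappa-1)\}$ and put
$$h=\frac1{\kappa r},\qquad \sigma=h^6,\qquad \tau=\omega(1-\omega)\sigma,\qquad \mathcal E_r=[\kappa^{-1}+2h,\ 1-2h].$$
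The interval $\mathcal E_r$ has length at least $h$. Let $D$ be a symmetric $r\times r$ matrix with spectrum in $\mathcal E_r$, and let $f$ satisfy $\|D^{-1}f\|=1$.

**$A$, $C$ and $b$.** Write $v=(v_0,x,\xi)\in\mathbb R\times\mathbb R^p\times\mathbb R^r$. With $W=(I-EE^T)U$, define
$$A=\begin{bmatrix}0&0&f^T\\0&0&0\\f&0&D\end{bmatrix},\qquad C^T=\frac1{1+\omega}\begin{bmatrix}1&0&0\\0&I-\omega W&-\tau E\end{bmatrix},\qquad b=\frac{e_1}{\sqrt2\,(1+\omega)}.\tag{3.2}$$
Only $C$ depends on $U$, and $n_0=e_1/\sqrt2$.

Put $Z=\tau(I-\omega W)^{-1}E$ and $M=I+Z^TZ$. Then $\|Z\|\le\sigma$ and $\mathcal N=\{(0,Z\xi,\xi)\}$. In the orthonormal basis $[0;Z;I]M^{-1/2}$ of $\mathcal N$,
$$H=M^{-1/2}DM^{-1/2},\qquad \sqrt2\,b_0=\tilde f:=M^{-1/2}f .$$
Since $\|M^{-1/2}-I\|\le\sigma^2/2$, we have
$$\|H-D\|\le\sigma^2,\qquad\|\tilde f-f\|\le\sigma^2\|f\|.\tag{3.3}$$

**Verification.**

**Lemma 3.2.** *For every orthogonal $U$, problem (3.2) lies in $\mathcal P(\kappa,\chi)$. If $\lambda\in[-r,0]$ and $t^{-2}=\frac12+\frac12\|(D-\lambda I)^{-1}f\|^2$, then $|\lambda(t)-\lambda|\le\sigma$. In particular, $|\lambda_*|\le\sigma$.*

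*Proof.* We have $\|A\|\le\|f\|+\|D\|\le2$. Next,
$$[I-\omega W,\,-\tau E]=[I,\,0]-\omega\,[W,\,(\tau/\omega)E].$$
The last matrix has norm at most $1$, because $WW^T=I-EE^T$ and $\tau\le\omega$. So the singular values of $C$ lie in $[\frac{1-\omega}{1+\omega},1]=[1/\chi,1]$.

Let $z=(D-\lambda I)^{-1}f$. By (3.3) and $\|f\|\le(1-\lambda)\|z\|$,
$$\|(H-\lambda I)^{-1}\tilde f-z\|\le\frac{\sigma^2(2-\lambda)}{\kappa^{-1}-\lambda}\|z\|\le2\kappa\sigma^2\|z\|.$$
By (2.1), the function $\mu\mapsto\ln\|(H-\mu I)^{-1}\tilde f\|$ has derivative at least $1/(r+2)$ on $[-r-1,1/\kappa)$. It therefore takes the value $\ln\|z\|$ within distance $4\kappa(r+2)\sigma^2\le\sigma$ of $\lambda$.

For $\lambda=0$ this proves that the problem is in the easy case, with $|\lambda_*|\le\sigma$. Together with (3.3), it also gives $\operatorname{eig}(H-\lambda_*I)\subset[1/\kappa,1]$. ∎

**Lemma 3.3.** *For each $p$ and $U$, let $v_1,\dots,v_r$ be vectors with $C^Tv_i\in\operatorname{span}\{b\}$ whose $\xi$-blocks satisfy $|\det[\xi_1,\dots,\xi_r]|\ge V$. Suppose that, on every problem (3.2), an algorithm of cost $N$ returns all $v_i$ to accuracy $\epsilon$ with probability at least $2/3$. Then*
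$$N\ln\frac1\omega\ \ge\ r\ell+\ln V-c\,r\ln\frac{\kappa r}{\omega(1-\omega)}.\tag{3.4}$$

*Proof.* Take $p$ as required by Lemma 3.1 for $N+r$ products and $\nu=\min\{\omega,1-\omega\}$. Let $U$ be Haar distributed. Fix the random choices of the algorithm so that it succeeds with probability at least $2/3$ over $U$.

A product with $C^T$ is simulated by one product with $U$, and a product with $C$ by one with $U^T$. At the end, multiply the $x$-blocks $\hat x_i$ of the outputs by $U$, so that $\hat x_i\in\mathcal D$.

For some $U$, the algorithm succeeds and (3.1) holds. The exact blocks satisfy $(I-\omega W)x_i=\tau E\xi_i$, so $\|(I-\omega W)\hat x_i-\tau E\xi_i\|\le2\epsilon$. Therefore
$$(2\epsilon)^r\ge\tfrac12(1-\omega)^r\omega^{N+r}\tau^rV .$$
Taking logarithms gives (3.4). ∎

### 3.3 The solution path

Let $\mathcal F_r=[-r,-h]$. The cross-ratio $\kappa_r$ of $\mathcal F_r$ and $\mathcal E_r$ satisfies $(1-5/r)\kappa\le\kappa_r\le\kappa$. We select points in these intervals by Bagby's greedy rule [1].

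**Lemma 3.4.** *There are points $\theta_1,\dots,\theta_r\in\mathcal E_r$ and $\lambda_1,\dots,\lambda_r\in\mathcal F_r$, any two of them at least $h^4$ apart, such that*
$$\Big|\det\Big[\frac1{\theta_j-\lambda_i}\Big]\Big|\ge(r+1)^{-r}R_{\kappa_r}^{-r^2/2}.$$

*Proof.* Put $\varphi_j(x)=\prod_{i<j}(x-\theta_i)/(x-\lambda_i)$. Let $\theta_j$ maximize $|\varphi_j|$ on $\mathcal E_r$, and let $\lambda_j$ minimize it on $\mathcal F_r$. By Cauchy's formula, the absolute value of the determinant is
$$\frac{\prod_{i<j}|\theta_j-\theta_i|\,|\lambda_j-\lambda_i|}{\prod_{i,j}(\theta_j-\lambda_i)}=\prod_{j=1}^r\frac1{\theta_j-\lambda_j}\left|\frac{\varphi_j(\theta_j)}{\varphi_j(\lambda_j)}\right|.\tag{3.5}$$
The bound follows from (Z1).

To prove the separation, suppose $i<j$ and $|\theta_i-\theta_j|\le h$. Take a subinterval of $\mathcal E_r$ of length $h$ containing both points. On it, the denominator of $\varphi_j$ varies by a factor of at most $(1+\kappa h)^r\le e$. So the numerator $p$ satisfies $|p|\le e|p(\theta_j)|$ there.

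Markov's polynomial inequality gives $|p'|\le2er^2|p(\theta_j)|/h$ on this subinterval. Since $p(\theta_i)=0$ and $p(\theta_j)\ne0$,
$$|\theta_i-\theta_j|\ge h/(2er^2)\ge h^4 .$$
The same argument applied to $1/\varphi_j$ separates the $\lambda_j$. Finally, $\theta_j-\lambda_i\ge1/\kappa$. ∎

**Theorem 3.1.**

(a) *For fixed $\kappa,\chi>1$ and $\epsilon\to0$,*
$$N(\kappa,\chi,\epsilon)\ge(1-o(1))\frac{\ell^2}{2\ln R_\kappa\ln\frac1\omega}.$$

(b) *There is an absolute constant $c_0$ such that $N(\kappa,\chi,\epsilon)\ge c\,\chi\ell^2\ln\kappa$ whenever $\kappa,\chi\ge4$ and $\ell\ge c_0\ln(\kappa\chi)$.*

*Proof.* In (3.2) take $D=\operatorname{diag}(\theta_j)$, with the points of Lemma 3.4, and $f=\phi\,(1,\dots,1)^T$ with $\phi>0$. The normalization of $f$ gives $\phi\ge h$. Define $t_i\in(1,\sqrt2)$ by
$$t_i^{-2}=\tfrac12+\tfrac12\|(D-\lambda_iI)^{-1}f\|^2 .$$
These numbers do not depend on $U$. By Lemma 3.2, $\tilde\lambda_i=\lambda(t_i)$ is within $\sigma$ of $\lambda_i$.

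By (3.3), the eigenvalues $\tilde\theta_j$ of $H$ are within $\sigma^2$ of the $\theta_j$. By the Davis–Kahan theorem and the separation, $H$ has unit eigenvectors $z_j$ with $\|z_j-e_j\|\le3h^8$. It follows that $|z_j^T\tilde f|\ge\phi/2$.

The $\xi$-block of $v_*(t_i)$ is $\xi_i=-(t_i/\sqrt2)M^{-1/2}(H-\tilde\lambda_iI)^{-1}\tilde f$. Hence
$$|\det[\xi_1,\dots,\xi_r]|\ge2^{-r}(h/2)^r\Big|\det\Big[\frac1{\tilde\theta_j-\tilde\lambda_i}\Big]\Big|.$$
The left side of (3.5) has at most $2r^2$ factors. Under the perturbation, each changes by a relative amount of at most $2\sigma/h^4\le1/(5r)$. The Cauchy determinant therefore shrinks by a factor of at most $e^r$.

Lemma 3.3 now applies with $V=h^{cr}R_{\kappa_r}^{-r^2/2}$ and gives
$$N\ln\frac1\omega\ge r\ell-\frac{r^2}2\ln R_{\kappa_r}-c\,r\ln\frac{\kappa r}{\omega(1-\omega)}.\tag{3.6}$$

For (a), take $r=\lceil\ell/\ln R_\kappa\rceil$. Then $\kappa_r\to\kappa$, and the last term of (3.6) is $O(\ell\ln\ell)$.

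For (b), note that $\kappa_r\ge\kappa/2\ge2$. So $\ln R_{\kappa_r}\le c_1/\ln\kappa$ for an absolute constant $c_1$. Take $r=\lceil\ell\ln\kappa/c_1\rceil$. If $c_0$ is large enough, then $r\ge10$ and the right side of (3.6) is at least $r\ell/4$. Finally, $\ln\frac1\omega\le3/\chi$. ∎

**Remark 3.1.** For fixed $\kappa$ and $\chi$, the number $m=p+1$ of constraints needed here is polynomial in $\ell$. One can also arrange $m\ll n$. Append unconstrained variables on which $A$ acts as $\theta_1I$; the minimizers only acquire zero entries.

### 3.4 The Lanczos iterates

The next bound does not depend on how the projections are computed. It covers relaxed tolerances, warm starts and recycled subspaces.

**Theorem 3.2.** *Fix $\kappa,\chi>1$. Suppose that, on each problem in $\mathcal P(\kappa,\chi)$, an algorithm returns with probability at least $2/3$ approximations within $\epsilon$ of all iterates $v^{(j)}$ in (2.2) with $j\le\lceil\ell/\ln\Gamma_\kappa\rceil$, up to breakdown. Then, as $\epsilon\to0$, its cost is at least*
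$$(1-o(1))\frac{\ell^2}{2\ln\Gamma_\kappa\ln\frac1\omega}.$$

*Proof.* Let $r=\lceil\ell/\ln\Gamma_\kappa\rceil$ and write $\mathcal E_r=[\alpha-2\beta,\alpha+2\beta]$. In (3.2), let $D$ be tridiagonal with diagonal entries $\alpha$ and off-diagonal entries $\beta$. Let $f=\phi e_1$ with $\phi>0$, so that $\phi\ge1/\kappa$.

Put $\bar D=(D-\alpha I)/(2\beta)$ and $\bar H=(H-\alpha I)/(2\beta)$. Then $\|\bar D\|=\cos\frac\pi{r+1}$ and $\|\bar H-\bar D\|=O(r^{-12})$. So $\|\bar H\|\le1$ for large $r$.

The Chebyshev polynomials $\mathscr U_j$ of the second kind satisfy $\mathscr U_j(\bar D)e_1=e_{j+1}$ for $j<r$, and
$$\mathscr U_j(\bar H)-\mathscr U_j(\bar D)=2\sum_{i<j}\mathscr U_i(\bar H)(\bar H-\bar D)\mathscr U_{j-1-i}(\bar D)=O(r^{-9}).$$
The matrix with columns $\mathscr U_j(\bar H)\tilde f/\phi$, $0\le j<r$, is therefore $I+O(r^{-8})$. Its orthogonal QR factor is the Lanczos basis $Q_r$. So the process runs for $r$ steps, $Q_r=I+O(r^{-7})$, and $T_r=D+O(r^{-7})$.

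Put $\kappa'=(\alpha+2\beta)/(\alpha-2\beta)$, which tends to $\kappa$. The leading $j\times j$ minor of $D$ is
$$\beta^j\mathscr U_j\big(\alpha/(2\beta)\big)\le(j+1)\beta^j\Gamma_{\kappa'}^j .$$
Let $\beta_2,\dots,\beta_r$ be the off-diagonal entries of $T_r$. Using $\mu^{(j)}\ge\lambda_*\ge-\sigma$ and $4\beta\le1$, we obtain for large $r$
$$|e_j^Tx^{(j)}|=\frac{\|b_0\|\,\beta_2\cdots\beta_j}{\det(T_j-\mu^{(j)}I)}\ge\frac{\|b_0\|\,\beta^{j-1}/2}{2(j+1)\beta^j\Gamma_{\kappa'}^j}\ge\frac{\|b_0\|}{j+1}\Gamma_{\kappa'}^{-j}.$$

The $\xi$-blocks of $v^{(1)},\dots,v^{(r)}$ form the product of $M^{-1/2}Q_r$ with a triangular matrix whose diagonal entries are the $e_j^Tx^{(j)}$. Lemma 3.3 with $V=h^{cr}\Gamma_{\kappa'}^{-r(r+1)/2}$ completes the proof. ∎

### 3.5 A single problem

We also need a bound of the order found in [12], now for CRQopt and for randomized algorithms.

**Proposition 3.1.** *Let $\kappa,\chi\ge4$. Computing $v_*(1)$ to accuracy $\epsilon$ on $\mathcal P(\kappa,\chi)$, with probability at least $2/3$, requires cost*
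$$N\ge\tfrac16\chi\sqrt\kappa\,\big(\ell-3\ln(\chi\sqrt\kappa)-\ln16\big)-1 .$$

*Proof.* Write $v=(v_0,x,w,\xi)\in\mathbb R\times\mathbb R^p\times\mathbb R^p\times\mathbb R$. With $a=3/\chi$, define
$$v^TAv=\tfrac12\|w\|^2+\tfrac2\kappa v_0(e_1^Tx+\xi),\qquad C^Tv=\tfrac13\big(v_0,\ (I-U)x-aw\big),\qquad b=\frac{e_1}{3\sqrt2}.$$
Then $\|A\|\le1$, $\|n_0\|^2=\frac12$, and the singular values of $C$ lie in $[1/\chi,1]$. Also $\operatorname{eig}(H)\subset[0,\frac12]$, and the $\xi$-axis lies in the kernel of $H$. Hence for $\mu>0$,
$$\frac1{\kappa\mu}\le\sqrt2\,\|y(-\mu)\|\le\frac{\sqrt2}{\kappa\mu}.$$
So $\mu:=-\lambda_*$ lies in $[1/\kappa,\sqrt2/\kappa]$, and the problem is in $\mathcal P(\kappa,\chi)$ for every $U$.

Eliminating $w$, we find that the $x$-block of the minimizer solves
$$\big[\mu I+(\tfrac12+\mu)a^{-2}(I-U)^T(I-U)\big]x_*=-e_1/(\sqrt2\,\kappa).$$
Define $\rho\in(0,1)$ by $(1-\rho)^2/\rho=\mu a^2/(\frac12+\mu)$. The equation becomes
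$$(I-\rho U)(I-\rho U^T)x_*=-\phi e_1,\qquad \phi=\frac{(1-\rho)^2}{\sqrt2\,\kappa\mu}\ge\frac{(1-\rho)^2}2 .$$
With $\nu=1/(\chi\sqrt\kappa)$ we have $3\nu\le(1-\rho)/\sqrt\rho\le6\nu$. This gives $\ln\frac1\rho\le6\nu$ and $\rho\in[\nu,1-\nu]$.

Proceed as in Lemma 3.3, and multiply the output block $\hat x$ by both $U$ and $U^T$. Then $(I-\rho U^T)\hat x\in\mathcal D$ for every $\rho$. Lemma 3.1 with $r=1$ and $W=U$ gives
$$4\epsilon\ge\tfrac14(1-\rho)^3\rho^{N+1},$$
and the claim follows. ∎

## 4 An algorithm with coarse projections

Lemma 3.3 charges about $L/\ln\frac1\omega$ for each feasible vector of accuracy $e^{-L}$. We now compute $r$ negative powers of a projected matrix, applied to one vector, at essentially that price each. The condition number enters the leading cost only through an additive term.

### 4.1 The iteration

Let $B$ be symmetric with $\|B\|\le1$. Assume that the restriction $B_0$ of $PBP$ to $\mathcal N$ satisfies $B_0\succeq sI$, where $0<s\le1$. Define
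$$\rho=1-\frac{\sqrt s}4,\qquad J(\zeta)=\frac{2+\zeta^3}{3\zeta},\qquad \mu(\zeta)=J(\rho)-J(\zeta),\qquad K=J(\rho)I-B,$$
$$S(\zeta)=(1-\zeta)^3\Big(\frac{1-\zeta/\rho}{1-\rho\zeta}\Big)^r=1+\sum_{l\ge1}S_l\zeta^l .$$

**Algorithm 1.** The inputs are $B$, $s$, $g\in\mathbb R^n$, an integer $r\ge1$, $L\ge1$ and $\vartheta\in(0,\frac12]$.

1. Set $k=\lceil L/((1-\vartheta)\ln\frac1\rho)\rceil$. Let $d$ and $d'$ be the least integers with $2\omega^d\le\rho^r/3000$ and $2\omega^{d'}\le e^{-L}$.
2. Set $\tilde g=P_{d'}g$, $x_{-1}=x_0=0$ and $x_1=\frac32\tilde g$.
3. For $i=1,\dots,k-1$, compute
$$a_i=Kx_i,\qquad u_i=P_d\Big[a_i+\sum_{l=1}^{i-1}S_l(a_{i-l}-u_{i-l})\Big],\qquad x_{i+1}=\tfrac32u_i-\tfrac12x_{i-2}.$$
4. With $X_k(\zeta)=\sum_{i=1}^kx_i\zeta^i$, return the linear combinations
$$w_j=\operatorname*{Res}_{\zeta=\rho}\ X_k(\zeta)\,\big(s/\mu(\zeta)\big)^j\mu'(\zeta),\qquad j=1,\dots,r.$$

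The recurrence for $x_i$ is the Faber recurrence of the deltoid, used for power iteration in [5]. The sum inside $P_d$ cancels a prediction of the infeasible part of $a_i$, made from earlier steps. It is a higher-order form of the tracking used in [16]. Imposing the zeros of $S$ through a Blaschke factor is borrowed from minimax sensitivity design [17].

When $r\le s^{-1/2}$, the projections in step 3 have constant accuracy, however large $L$ is.

### 4.2 Convergence analysis

**Lemma 4.1.** *For $x\in[0,1-s/2]$, the function $1/(J(\zeta)-x)$ is analytic on $|\zeta|\le1$. Its modulus there is at most $\min\{24|1-\zeta|^{-3},\,192s^{-3/2}\}$.*

*Proof.* Let $\zeta=e^{i\phi}$ with $|\phi|\le\pi$. If $|\phi|\le2\pi/3$, then
$$|\operatorname{Im}J|=\tfrac13|1-\zeta|^3\cos(\phi/2)\ge\tfrac16|1-\zeta|^3 .$$
Otherwise $\operatorname{Re}J=(2\cos\phi+2\cos^2\phi-1)/3\le-\frac13$. In both cases $|J-x|\ge|1-\zeta|^3/24$.

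Next,
$$J(\zeta)-1=\frac{(1-\zeta)^2(2+\zeta)}{3\zeta}.\tag{4.1}$$
So on the unit circle, $|J-x|\ge s/4$ when $|1-\zeta|^2\le s/4$. At the other points of the circle, the first bound gives $|J-x|\ge s^{3/2}/192$.

Thus the polynomial $\zeta^3-3x\zeta+2=3\zeta(J-x)$ has no zero on the circle. For $x=0$ it has none inside, so by continuity it has none inside for any $x\in[0,1-s/2]$. The maximum principle, applied to $1/(J-x)$ and $(1-\zeta)^3/(J-x)$, finishes the proof. ∎

**Theorem 4.1.** *The output of Algorithm 1 satisfies*
$$\|w_j-(sB_0^{-1})^jPg\|\le(c/\vartheta)^r\,s^{-2}e^{-L}\|g\|,\qquad 1\le j\le r.\tag{4.2}$$
*The algorithm makes $O(L/\sqrt s)$ products with $B$, and its cost is at most*
$$\frac{rL}{(1-\vartheta)\ln\frac1\omega}+c\,\chi\Big(\frac L{\sqrt s}+r\Big).\tag{4.3}$$

*Proof.* The cost is at most $kd+d'$. We have
$$d\le1+\frac{r\ln\frac1\rho+c}{\ln\frac1\omega},\qquad d'\le c\chi L,\qquad \frac{\sqrt s}4\le\ln\frac1\rho\le1 .$$
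These give (4.3) and the bound on products with $B$.

*Generating functions.* Continue step 3 for all $i$, and let $X=\sum x_i\zeta^i$ and $u=\sum u_i\zeta^i$. As formal series,
$$JX=\tilde g+u,\qquad u=P_d\,[\,SKX+(1-S)u\,].$$
Put $\Delta=P_d-P$. Solving the second equation separately on $\mathcal N$ and $\mathcal N^\perp$, and using $S(0)=1$, gives $u=(P+F)KX$ with
$$F=S\Delta\,\big(I-(1-S)\Delta\big)^{-1}.$$
On the closed unit disk, $|S|\le\rho^{-r}|1-\zeta|^3$, while $\|\Delta\|\le\rho^r/3000$. So $F$ is analytic there and $\|F\|\le|1-\zeta|^3/1500$. Moreover, $F$ vanishes to order $r$ at $\rho$.

*Stability.* By (4.1), $0\le J(\rho)-1\le s/2$. Hence $\|K\|\le3$, and $K_{11}=J(\rho)I-B_0$ has spectrum in $[0,1-s/2]$. With respect to $\mathcal N\oplus\mathcal N^\perp$,
$$\Phi:=(JI-PK)^{-1}=\begin{bmatrix}(JI-K_{11})^{-1}&(JI-K_{11})^{-1}K_{12}/J\\0&I/J\end{bmatrix}.$$
By Lemma 4.1 and $|J|\ge\frac13$, the function $\Phi$ is analytic on the closed disk, and
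$$\|\Phi\|\le\min\{240|1-\zeta|^{-3},\ 1920s^{-3/2}\}.$$
Therefore $\|\Phi FK\|\le\frac12$. It follows that $X=(I-\Phi FK)^{-1}\Phi\tilde g$ is analytic on the closed disk, with $\|X\|\le cs^{-3/2}\|g\|$.

*Exactness at $\rho$.* Let $X^\circ$ be the same function with $Pg$ in place of $\tilde g$. Then $\|X-X^\circ\|\le cs^{-3/2}e^{-L}\|g\|$. The difference $X^\circ-\Phi Pg=\Phi FKX^\circ$ vanishes to order $r$ at $\rho$. Near $\rho$,
$$\Phi Pg=(B_0-\mu I)^{-1}Pg=\sum_{i\ge1}\mu^{i-1}B_0^{-i}Pg .$$
Furthermore, for $0<|\zeta|\le1$,
$$|\mu(\zeta)|=|\zeta-\rho|\,\frac{|2-\rho\zeta(\zeta+\rho)|}{3\rho|\zeta|}\ge(1-\rho)|\zeta-\rho|.\tag{4.4}$$
So $\rho$ is the only zero of $\mu$ in the disk, and it is simple. Consequently
$$\operatorname*{Res}_{\zeta=\rho}X^\circ(s/\mu)^j\mu'=(sB_0^{-1})^jPg,\qquad 1\le j\le r.$$

*Truncation.* The error in (4.2) is thus the residue of $(X_k-X^\circ)(s/\mu)^j\mu'$ at $\rho$. We estimate it on the circle $|\zeta-\rho|=\rho^{1-\vartheta}-\rho$.

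This circle has radius at least $\frac34\vartheta(1-\rho)$, and $\frac12\le|\zeta|\le\rho^{1-\vartheta}$ on it. So $|\mu'|\le c$ there, and $|s/\mu|\le22/\vartheta$ by (4.4). Cauchy's estimates for the coefficients of $X$ give, on this circle,
$$\|X_k-X\|\le cs^{-3/2}\|g\|\,\frac{\rho^{(1-\vartheta)k}}{1-\sqrt\rho}\le cs^{-2}e^{-L}\|g\|.$$
Together with the bound on $X-X^\circ$, this proves (4.2). ∎

To apply Algorithm 1 to $b_0$, we use the input $g=A\tilde n_0$. By (2.3), $\|Pg-b_0\|\le e^{-L}$ can be arranged at cost $O(\chi L)$.

### 4.3 Locating the multiplier

**Lemma 4.2.** *Let $0<\delta\le1/(2\kappa)$. On $\mathcal P(\kappa,\chi)$, a number $\hat\lambda\in[\lambda_*,\lambda_*+\delta]$ can be found at cost $O(\chi\delta^{-1/2}\ln\frac1\delta)$, with $O(\delta^{-1/2}\ln\frac1\delta)$ products with $A$.*

*Proof.* We maintain an interval $[\alpha,\alpha+\Delta]$ containing $\lambda_*$, starting from $[-3,2]$. While $\Delta>\delta$, put $\lambda_0=\alpha-\Delta$ and
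$$\psi(\theta)=\sum_{j=1}^r\frac{(3\Delta/2)^{j-1}}{(\theta-\lambda_0)^j},$$
where $r=\lceil c\ln\frac1\delta\rceil$ with $c$ large. Let $\theta$ be any eigenvalue of $H$. Then $\psi(\theta)>0$.

(i) Suppose $\lambda_*\ge\alpha+3\Delta/4$. Summing the whole geometric series gives $\psi(\theta)\le1/(\theta-\lambda_*+\Delta/4)$. Since $\theta-\lambda_*\le1$,
$$\|\psi(H)b_0\|\le\gamma/(1+\Delta/4).$$

(ii) Suppose $\lambda_*\le\alpha+\Delta/4$. If $\theta-\lambda_0\ge11\Delta/8$, replace $3\Delta/2$ by the smaller number $\lambda_*-\lambda_0\le5\Delta/4$. This gives
$$\psi(\theta)\ge\frac{1-(10/11)^r}{\theta-\lambda_*}.$$
Otherwise the last term alone is at least $(12/11)^{r-1}/7\ge\kappa\ge1/(\theta-\lambda_*)$. Hence
$$\|\psi(H)b_0\|\ge\gamma\,(1-(10/11)^r).$$

The two bounds lie on opposite sides of $\gamma/(1+\Delta/8)$, each at distance at least a constant times $\Delta$. So computing $\|\psi(H)b_0\|$ and $\gamma$ to within a small multiple of $\Delta$ excludes one of the two cases. We can then discard a quarter of the interval.

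Algorithm 1 provides this accuracy with $B=(A-\lambda_0I)/10$, $s=\Delta/10$, $\vartheta=\frac12$ and $L=O(\ln\frac1\delta)$. One round costs $O(\chi L(L+\Delta^{-1/2}))$ and makes $O(L\Delta^{-1/2})$ products with $A$. There are $O(L)$ rounds, $\Delta$ decreases geometrically, and $L^2=O(\delta^{-1/2})$. Summing gives the stated bounds. We return the final right endpoint. ∎

## 5 Sharpness of the lower bounds

### 5.1 The leading constant

**Theorem 5.1.** *For fixed $\kappa,\chi>1$,*
$$\lim_{\epsilon\to0}\frac{N(\kappa,\chi,\epsilon)}{\ln^2(1/\epsilon)}=\frac1{2\,\ln R_\kappa\,\ln\frac{\chi+1}{\chi-1}}.$$
*The limit is approached by deterministic algorithms that use $A$ only through products.*

*Proof.* Theorem 3.1(a) is the lower bound.

*Choice of shifts.* Fix $\vartheta\in(0,\frac12]$ and put $\kappa'=\kappa/(1-\vartheta)$. Lemma 4.2 with $\delta=\vartheta/\kappa$ gives $\hat\lambda$ at a cost independent of $\epsilon$. The matrix $\hat H=H-\hat\lambda I$ has spectrum in $\mathcal E=[1/\kappa',1]$. By Lemma 2.1, it suffices to approximate $(\hat H-zI)^{-1}b_0$ for all $z\le0$.

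Fix $d$ with $R_{\kappa'}^{\vartheta d}\ge4$. Let $\varphi_0$ be the function in (Z2) of degree $d$ for $\mathcal E$ and $[-\infty,0]$, with poles $\sigma_1,\dots,\sigma_d<0$. Fix a large integer $r$, and put
$$\varphi=\varphi_0^r,\qquad q=R_{\kappa'}^{-(1-\vartheta)dr}\le e^{-1}.$$
Then $\|\varphi(\hat H)\|\le1$, and $|1/\varphi(z)|\le q$ for $z\le0$. Define
$$\psi_z(x)=\frac{1-\varphi(x)/\varphi(z)}{x-z},$$
so that
$$(\hat H-zI)^{-1}=\psi_z(\hat H)+\varphi(z)^{-1}(\hat H-zI)^{-1}\varphi(\hat H).\tag{5.1}$$
Both $\psi_z$ and $\varphi-\varphi(\infty)$ lie in the span of the functions $(x-\sigma_i)^{-j}$ with $1\le i\le d$ and $1\le j\le r$. On $\mathcal E$ we have $|\psi_z|\le2\kappa'$. Since this span is finite-dimensional, the coefficients of $\psi_z$ are bounded uniformly in $z\le0$.

*One stage.* Given $g$ and $L$, run Algorithm 1 once for each pole, with
$$B=\frac{A-(\hat\lambda+\sigma_i)I}{5+|\sigma_i|},\qquad s=\frac1{10\kappa}.$$
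Combining the outputs and the vector $\tilde g$, we obtain $\varphi(\hat H)Pg$ and all $\psi_z(\hat H)Pg$ with error at most $c_*e^{-L}\|g\|$. Here and below, $c_*$ depends only on $\kappa,\vartheta,d,r$.

*All stages.* Start from $g_0=A\tilde n_0$. For $j=0,\dots,k-1$, run one stage on $g_j$ with $L_j=(k-j)\ln\frac1q$. Let $g_{j+1}$ be the computed value of $\varphi(\hat H)Pg_j$, and let $\Psi_j(z)$ be that of $\psi_z(\hat H)Pg_j$.

We have $\|g_{j+1}\|\le(1+c_*q^{k-j})\|g_j\|$, so the $g_j$ are bounded independently of $k$. Apply (5.1) to $Pg_0,Pg_1,\dots$ in turn. The errors of stage $j$ are at most $c_*q^{k-j}$ and enter with weight at most $c_*q^j$. Hence for all $z\le0$,
$$\Big\|(\hat H-zI)^{-1}Pg_0-\sum_{j<k}\varphi(z)^{-j}\Psi_j(z)\Big\|\le c_*(k+1)q^k .$$
The hypotheses of Lemma 2.1 with $\delta=\epsilon/(42\kappa^2)$ are therefore met with $k=(1+o(1))\ell/\ln\frac1q$. Computing $\tilde n_0$ accurately enough costs only $O(\ell)$.

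*Cost.* We have
$$\sum_jL_j=(1+o(1))\frac{\ell^2}{2\ln\frac1q},\qquad \ln\frac1q=(1-\vartheta)\,dr\ln R_{\kappa'}.$$
Summing (4.3) over the $d$ poles and the $k$ stages gives
$$\limsup_{\epsilon\to0}\frac{N}{\ell^2}\le\frac1{2(1-\vartheta)\ln R_{\kappa'}}\left[\frac1{(1-\vartheta)\ln\frac1\omega}+\frac{c\chi\sqrt\kappa}r\right].$$
Let $r\to\infty$ and then $\vartheta\to0$. ∎

**Remark 5.1.** This algorithm makes at most $(c+o(1))\sqrt\kappa\,\ell^2/(r\ln R_{\kappa'})$ products with $A$. For large $r$ this is an arbitrarily small fraction of its cost. So the limit in Theorem 5.1 is unchanged if products with $A$ are charged too. The lower bound of Theorem 3.2 exceeds that limit by the factor $\ln R_\kappa/\ln\Gamma_\kappa$, which is asymptotic to $\pi^2\sqrt\kappa/(2\ln(16\kappa))$ as $\kappa\to\infty$.

### 5.2 A bound uniform in the parameters

**Theorem 5.2.** *There is an absolute constant $c_0$ such that, for $\kappa,\chi\ge4$ and $\ell\ge c_0\ln(\kappa\chi)$,*
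$$N(\kappa,\chi,\epsilon)=\Theta\big(\chi\,\ell\,(\sqrt\kappa+\ell\ln\kappa)\big).$$
*The upper bound is attained by a deterministic algorithm that makes $O(\sqrt\kappa\,\ell)$ products with $A$.*

*Proof.* Theorem 3.1(b) and Proposition 3.1 give the lower bound.

For the upper bound, find $\hat\lambda$ by Lemma 4.2 with $\delta=1/(2\kappa)$. This fits within the stated budgets. Put $a=\hat\lambda+1/(2\kappa)$, so that $-3\le a\le\lambda_{\min}(H)\le2$. By Lemma 2.1, it remains to approximate $y$ on $(-\infty,\hat\lambda]$ to accuracy $\epsilon/(42\kappa^2)=e^{-O(\ell)}$.

Let $\Delta_i=2^i/(2\kappa)$ and $\lambda_i=a-\Delta_i$ for $i=0,1,\dots$, up to the first index with $\Delta_i\ge4$. The $O(\ln\kappa)$ intervals $|\lambda-\lambda_i|\le\Delta_i/2$ cover $[-4,\hat\lambda]$. On the $i$th interval,
$$y(\lambda)=-\frac1{\Delta_i}\sum_{j\ge1}\Big(\frac{\lambda-\lambda_i}{\Delta_i}\Big)^{j-1}\big[\Delta_i(H-\lambda_iI)^{-1}\big]^jb_0 .$$
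The bracketed matrix has norm at most $1$, so $r=O(\ell)$ terms suffice.

Algorithm 1 supplies these terms with $B=(A-\lambda_iI)/13$, $s=\Delta_i/13$, $\vartheta=\frac12$ and $L=O(\ell)$. It costs $O(\chi\ell(\ell+\Delta_i^{-1/2}))$ and makes $O(\ell\Delta_i^{-1/2})$ products with $A$. Since $\sum_i\Delta_i^{-1/2}=O(\sqrt\kappa)$, the totals are as stated.

For $\lambda\le-4$, use
$$y(\lambda)=\sum_{j\ge1}\lambda^{-j}(PA)^jn_0 .$$
Here $\|PA/\lambda\|\le\frac12$. It suffices to keep $O(\ell)$ terms and to replace $P$ by $P_d$ and $n_0$ by $\tilde n_0$, with $d=O(\chi\ell)$. This costs $O(\chi\ell^2)$ and makes $O(\ell)$ products with $A$. ∎

**Remark 5.2.** Under the hypotheses of Theorem 5.2, suppose also that $\ell\le\sqrt\kappa/\ln\kappa$. By Proposition 3.1, the whole path then costs at most a constant times as much as a single problem, in the worst case. For larger $\ell$, the cost depends on $\kappa$ only through $\ln\kappa$.

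## 6 Conclusions

On the class $\mathcal P(\kappa,\chi)$, the two factors in the inner cost $\chi\sqrt\kappa\,\ell^2$ of the Lanczos algorithm behave differently. No method for the solution path can remove the growth like $\ell^2$. The factor $\sqrt\kappa$ in front of it can be reduced to $\ln\kappa$, and the optimal constant is given by the Zolotarev rate. For large $\kappa$ and $\epsilon\to0$, a method that achieves this cannot also reproduce the Lanczos iterates.

The analysis assumes exact arithmetic, and we make no claim about the numerical stability of Algorithm 1. The optimal cost when $m$ is comparable to these bounds remains open. So does its nonasymptotic dependence on $\|A\|/\|H-\lambda_*I\|$ when that ratio is large.

## References

1. T. Bagby, On interpolation by rational functions, *Duke Math. J.* 36 (1969).
2. B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, *SIAM J. Matrix Anal. Appl.* 38 (2017).
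3. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *COLT*, 2020.
4. Y. Carmon and J. C. Duchi, Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems, arXiv:1806.09222.
5. P. Cowal, N. F. Marshall and S. Pollock, Faber polynomials in a deltoid region and power iteration momentum methods, arXiv:2507.01885.
6. M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
7. V. Druskin, L. Knizhnerman and M. Zaslavsky, Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts, *SIAM J. Sci. Comput.* 31 (2009).
8. W. Gander, G. H. Golub and U. von Matt, A constrained eigenvalue problem, *Linear Algebra Appl.* 114/115 (1989).
9. G. H. Golub, Z. Zhang and H. Zha, Large sparse symmetric eigenvalue problems with homogeneous linear constraints: the Lanczos process with inner–outer iterations, *Linear Algebra Appl.* 309 (2000).
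10. A. A. Gonchar, Zolotarev problems connected with rational functions, *Math. USSR-Sb.* 7 (1969).
11. Z. Jia and F. Wang, The convergence of the generalized Lanczos trust-region method for the trust-region subproblem, arXiv:1908.02094.
12. A. Salim, L. Condat, D. Kovalev and P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, *AISTATS*, 2022; arXiv:2102.11079.
13. M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC*, 2018.
14. V. Simoncini and D. B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, *SIAM J. Sci. Comput.* 25 (2003).
15. T. Steihaug, The conjugate gradient method and trust regions in large scale optimization, *SIAM J. Numer. Anal.* 20 (1983).
16. H. Ye, L. Luo, Z. Zhou and T. Zhang, Multi-consensus decentralized accelerated gradient descent, *J. Mach. Learn. Res.* 24 (2023); arXiv:2005.00797.
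17. G. Zames and B. A. Francis, Feedback, minimax sensitivity, and optimal robustness, *IEEE Trans. Automat. Control* 28 (1983).
18. Y. Zhou, Z. Bai and R.-C. Li, Linear constrained Rayleigh quotient optimization: theory and algorithms, arXiv:1911.02770.
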